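# The Price of a Positive Semi-Definite Core in the Modified Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-sketch modified Nyström methods approximate a kernel matrix $A$ by $CUC^T$, and they finish by setting the negative eigenvalues of the estimated core $U$ to zero. This clipping step has been regarded as free. We determine what it costs. If $C$ has $c$ columns and condition number $\kappa$, the worst-case growth factor of the Frobenius error is exactly $(\kappa+\kappa^{-1})^2/4$. No repair that sees only the core does asymptotically better. For relative error $1+\epsilon$, clipping adds a term of order $\min\{c\kappa^4/\epsilon,\ c^{3/2}\kappa^2/\sqrt\epsilon\}$ to the sketch size, and every such repair needs this term. On some $n\times n$ RBF kernel matrices, the published algorithms have arbitrarily large error unless they read $\Omega(n^2)$ entries, contrary to their stated guarantees. Finally, we give a corrected algorithm with no dependence on $\kappa$ and with smaller sketches.

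**Keywords:** Nyström method; positive semi-definite cone; eigenvalue clipping; leverage score sampling

**MSC:** 65F55; 68W20

## 1. Introduction

Nyström methods approximate a symmetric positive semi-definite (SPSD) matrix $A\in\mathbb R^{n\times n}$ by $CUC^T$, where $C$ holds $c$ columns of $A$ [1]. With the best core $U$, a choice of $O(k/\epsilon)$ columns comes within a factor $1+\epsilon$ of the best rank-$k$ error [2,3]. However, computing that core requires all of $A$. Wang, Zhang and Zhang [4] estimated it from one sketch. Their estimate is automatically SPSD, but their bound asks for $O(c\sqrt{n/\epsilon})$ sampled rows. Chen et al. [5] recently analyzed this estimator in the nuclear norm.

Ye et al. [6] and Zhang, Sun, Liu and Chen [7] removed the dependence on $n$ by taking two independent sketches $S_1,S_2$, each with $s=O(c/\epsilon+c\log c)$ rows. They form

$$\tilde U=\operatorname{sym}\big((S_1C)^\dagger S_1AS_2^T(C^TS_2^T)^\dagger\big),\qquad \operatorname{sym}(X)=\tfrac12(X+X^T).\tag{1}$$

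Since $\tilde U$ may be indefinite, they clip it to its positive part $\tilde U_+$. The justification is that clipping is the Frobenius projection onto the SPSD cone [8], and projections are non-expansive.

However, the error of a core is measured after multiplication by $C$. For $A=0$, $C=\operatorname{diag}(1,10)$ and $U=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, clipping raises it from $10\sqrt2$ to $50.5$. We therefore ask: *how much accuracy, and how many samples, does it cost to make the core SPSD?*

We know of no earlier treatment of this question. Tropp et al. [9] project after orthonormalizing, in which case nothing is lost. Goulart et al. [10] study projections computed from inexact eigenpairs. Clarkson and Woodruff [11] construct SPSD cores by a different algorithm, which sketches the whole input. Our contributions are the following.

- First, we find the exact worst-case factor for clipping. As $c$ grows, it is optimal among all repairs that see only the core (Theorem 1).
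- Second, we find the sketch size that such repairs require (Theorem 2). It has two regimes, because $\tilde U$ approaches the SPSD cone at rate $1/s$ but the best core only at rate $1/\sqrt s$.
- Third, we give a corrected algorithm. It also lowers the term $c/\epsilon$ in the sketch size to $c/\sqrt\epsilon$ for the rank-$k$ guarantee (Theorem 3). In [6], this rate needs a condition on the residual.
- Finally, we prove that the algorithms of [6,7] fail on RBF kernels with the columns that they themselves select (Theorem 4). This disproves Theorem 1 of [7] and the claims about the clipped core in Theorems 2 and 3 of [6].

Section 2 fixes the notation, and Section 3 gives the tight bounds. Section 4 presents the corrected method, Section 5 treats RBF kernels, and Section 6 concludes. The cited tools and the longer proofs are in the appendices.

## 2. Notation and Preliminaries

We write $X^\dagger$ for the Moore–Penrose inverse and $A_k$ for a best rank-$k$ approximation of $A$. A symmetric matrix has the spectral splitting $U=U_+-U_-$ with $U_\pm\succeq0$, and $|U|=U_++U_-$. The ratio of the extreme non-zero singular values of $C$ is $\kappa(C)$. The Kantorovich constant is

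$$K(\kappa)=\tfrac14(\kappa+\kappa^{-1})^2 .$$

In Sections 3 and 4, $C\in\mathbb R^{n\times c}$ has full column rank. This loses nothing: multiplying $C$ by an orthonormal basis of its row space changes neither $C\tilde UC^T$ nor $C\tilde U_+C^T$.

Let $Q$ be an orthonormal basis of the range of $C$, and put

$$P=QQ^T,\qquad B=(I-P)AQ,\qquad E=(I-P)A(I-P).$$

The norm $\|X\|_C=\|CXC^T\|_F$ comes from an inner product $\langle\cdot,\cdot\rangle_C$. The best core is $U^\star=C^\dagger A(C^\dagger)^T\succeq0$, and every $U$ satisfies

$$\|A-CUC^T\|_F^2=\mathrm{opt}^2+\|U-U^\star\|_C^2,\qquad \mathrm{opt}^2=2\|B\|_F^2+\|E\|_F^2.\tag{2}$$

**Definition 1** (Leverage sketch). *The leverage scores $\ell_j$ of $C$ are the squared row norms of $Q$. With $\rho=\operatorname{rank}C$, a probability vector $p$ is admissible if $\ell_j/(2\rho)\le p_j\le2\ell_j/\rho$ for all $j$. A leverage sketch has $s$ independent rows, each equal to $e_j^T/\sqrt{sp_j}$ with probability $p_j$.*

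Throughout, $S_1$ and $S_2$ are independent leverage sketches with the same admissible $p$, and $\tilde U$ is given by (1).

**Definition 2** (Blind repair). *A blind repair is a measurable map $\Phi$ from symmetric $c\times c$ matrices to SPSD matrices. It may depend on $c$, $s$ and a bound on $\kappa(C)$, but not otherwise on $A$ or $C$.*

Clipping, taking $|U|$ and shifting the spectrum are all blind repairs. As in [7], $T_{Multiply}$ marks time spent on matrix multiplication.

## 3. Main Lemmas and Theorems

We begin with a deterministic bound.

**Lemma 1.** *Let $U$ be symmetric, $V\succeq0$ and $K=K(\kappa(C))$. Then*

$$\|U_-\|_C\le K\|U-V\|_C\qquad\text{and}\qquad\|U_+-V\|_C\le K\|U-V\|_C .$$

**Proof.** Let $\Pi$ be the orthogonal projection onto the range of $U_-$. By Theorem A1, the angle between $C\Pi x$ and $C(I-\Pi)x$ has sine at least $K^{-1/2}$. Hence $\|C\Pi x\|_2\le\sqrt K\|Cx\|_2$ for all $x$, that is, $\|C\Pi C^\dagger\|_2^2\le K$. It follows that $\|\Pi Y\Pi\|_C\le K\|Y\|_C$ for every $Y$.

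Put $X=U_+-V$. For $t\ge0$,

$$\Pi(U_--tX)\Pi=U_-+t\,\Pi V\Pi\succeq U_-\succeq0 .$$

The Frobenius norm is monotone on SPSD matrices, so

$$\|U_-\|_C\le K\|U_--tX\|_C\qquad(t\ge0).\tag{3}$$

Since $X-U_-=U-V$, the choice $t=1$ gives the first claim.

If $\langle X,U_-\rangle_C\le0$, then $\|X\|_C\le\|X-U_-\|_C$. Otherwise, the angle $\phi$ between $X$ and $U_-$ is acute, and minimizing (3) over $t$ gives $\sin\phi\ge1/K$. Thus $\|X-U_-\|_C\ge\|X\|_C\sin\phi\ge\|X\|_C/K$. □

**Theorem 1.** *Fix $c\ge2$ and $\kappa\ge1$. For a blind repair $\Phi$, let $L(\Phi)$ be the least constant such that*

$$\|A-C\Phi(U)C^T\|_F\le L(\Phi)\,\|A-CUC^T\|_F$$

*for all SPSD $A$, all symmetric $U$ and all $C$ with $\kappa(C)=\kappa$. Clipping has $L=K(\kappa)$, and every blind repair satisfies*

$$L(\Phi)^2\ge1+\frac{c-2}{c-1}\big(K(\kappa)^2-1\big).$$

**Proof.** Write $K=K(\kappa)$. The upper bound for clipping follows from (2) and Lemma 1 with $V=U^\star$.

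For the lower bounds, assume $L=L(\Phi)<\infty$, take $C$ square, and let $A=CVC^T$. Put

$$U_M=\operatorname{diag}(-1,M,\dots,M),\qquad D_M=\Phi(U_M)-U_M .$$

If $Y$ is symmetric with $Y_{11}>1$, then $V=U_M+Y$ is SPSD for large $M$, and so $\|D_M-Y\|_C\le L\|Y\|_C$. Thus $D_M$ stays bounded as $M\to\infty$, and any limit point $D$ satisfies

$$D_{11}\ge1,\qquad\|D-Y\|_C\le L\|Y\|_C\quad\text{whenever }Y_{11}\ge1\text{ and }\kappa(C)=\kappa.\tag{4}$$

The solutions $D$ of (4) form a closed convex set that is invariant under orthogonal conjugations fixing $e_1$. By averaging, we may assume $D=\operatorname{diag}(\alpha,\beta,\dots,\beta)$ with $\alpha\ge1$. For clipping, $\alpha=1$ and $\beta=0$.

Now choose

$$C=\operatorname{diag}\left(\tfrac1{\sqrt2}\begin{pmatrix}\kappa&\kappa\\1&-1\end{pmatrix},\ \kappa I_{c-2}\right),\qquad G=C^TC,\qquad t=1/(G^{-1})_{11}.$$

The matrix $N=t^2G^{-1}e_1e_1^TG^{-1}$ is normal to the hyperplane $Y_{11}=0$ in $\langle\cdot,\cdot\rangle_C$. It has $N_{11}=1$ and $\|N\|_C=t$, and it is supported on the leading $2\times2$ block. The projection onto the hyperplane is $Y^\circ=Y-Y_{11}N$.

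Since $\|e_1e_1^T\|_C=Kt$, we have $\|(e_1e_1^T)^\circ\|_C=t\sqrt{K^2-1}$. Also $\|(e_2e_2^T)^\circ\|_C\le\kappa^2$. With $\gamma=\|D^\circ\|_C/t$ and $x=|\beta|\kappa^2/t$, this yields

$$\gamma^2\ge\big(\sqrt{K^2-1}-x\big)_+^2+(c-2)x^2\ge\frac{c-2}{c-1}(K^2-1).$$

For clipping, $\gamma^2=K^2-1$.

If $\gamma>0$, take $Y=N-\gamma^{-2}D^\circ$ in (4). Then $\|Y\|_C^2=t^2(1+\gamma^{-2})$ and $\|(D-Y)^\circ\|_C=t\gamma(1+\gamma^{-2})$, so $L^2\ge1+\gamma^2$. If $\gamma=0$, letting $Y$ grow in (4) gives the same inequality. □

For a sketched core, Lemma 1 can be applied with a better comparison matrix than $U^\star$. Part (i) of the next lemma is the usual two-sketch estimate (compare [6]), and part (ii) supplies that matrix. Below, $\alpha_0$ is a sufficiently large absolute constant.

**Lemma 2.** *Let $A\succeq0$ and $s\ge\alpha_0c\log(2c)$. With probability at least $0.99$, both matrices $H_a=Q^TS_a^TS_aQ$ have their eigenvalues in $[\frac12,\frac32]$, and*

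*(i) $\|\tilde U-U^\star\|_C\le O(\sqrt{c/s})\,\|B\|_F+O(c/s)\,\|E\|_F$;*

*(ii) some $V\succeq0$ satisfies $\|\tilde U-V\|_C\le O(c^{3/2}/s)\,\|E\|_F$.*

**Proof.** By Theorem A2, the eigenvalue bounds hold with probability at least $0.995$. When they hold,

$$(S_aQ)^\dagger S_a=Q^T+\Gamma_a,\qquad\Gamma_a=H_a^{-1}Q^TS_a^TS_a(I-P).$$

With $\bar\Gamma=(\Gamma_1+\Gamma_2)/2$, we obtain

$$Q^TC\tilde UC^TQ=Q^TAQ+\bar\Gamma B+B^T\bar\Gamma^T+\operatorname{sym}(\Gamma_1E\Gamma_2^T).\tag{5}$$

Let $\Theta$ be the orthogonal projection onto the range of $A^{1/2}Q$, and put $Y=(I-P)A^{1/2}\Theta$. Then $YA^{1/2}Q=B$. Moreover, $YY^T\preceq E$ has rank at most $c$, so $\|Y\|_F^2\le\sqrt c\,\|E\|_F$.

For a fixed $Z$ with $Q^TZ=0$, the matrix $Q^TS_a^TS_aZ$ is a sum of independent centered terms. Hence

$$\mathbb E\|Q^TS_a^TS_aZ\|_F^2=\sum_{j:\,p_j>0}\frac{\ell_j\|Z_{j,*}\|_2^2}{sp_j}\le\frac{2c}s\|Z\|_F^2 .$$

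Apply this to $B$, to $Y$, and to both sides of $E$, using the independence of the sketches. Markov's inequality shows that, outside a further event of probability $0.005$,

$$\|\Gamma_aB\|_F^2=O(\tfrac cs)\|B\|_F^2,\qquad\|\Gamma_aY\|_F^2=O(\tfrac cs)\|Y\|_F^2,\qquad\|\Gamma_1E\Gamma_2^T\|_F=O(\tfrac cs)\|E\|_F .$$

Now (i) follows from (5). For (ii), the SPSD matrix $(Q^TA^{1/2}+\bar\Gamma Y)(Q^TA^{1/2}+\bar\Gamma Y)^T$ differs from (5) by $\bar\Gamma YY^T\bar\Gamma^T-\operatorname{sym}(\Gamma_1E\Gamma_2^T)$. This difference has Frobenius norm $O(c^{3/2}/s)\|E\|_F$. □

**Theorem 2.** *Let $s\ge\alpha_0c\log(2c)$ and $\psi=\kappa^2\min\{\sqrt{c/s},\ c^{3/2}/s\}$.*

*(a) If $A\succeq0$ and $\kappa(C)\le\kappa$, then with probability at least $0.99$,*

$$\|A-C\tilde U_+C^T\|_F^2\le\big(1+O(c/s+\psi^2)\big)\,\mathrm{opt}^2 .$$

*(b) Let $c\ge4$ and $\kappa\ge3$, and use exact leverage scores. For every blind repair $\Phi$, there is an SPSD matrix $A$ whose first $c$ columns $C$ have $\kappa(C)\le\kappa$ and $\mathrm{opt}>0$, such that with probability at least $0.03$,*

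$$\|A-C\Phi(\tilde U)C^T\|_F^2\ge\big(1+\Omega(\psi^2)\big)\,\mathrm{opt}^2 .$$

*All implied constants are absolute.*

**Proof.** We have $\|\tilde U_+-U^\star\|_C\le\|\tilde U-U^\star\|_C+\|\tilde U_-\|_C$. By Lemma 2(i), the first term is $O(\sqrt{c/s})\,\mathrm{opt}$. For the second, apply Lemma 1 once with $U^\star$ and once with the matrix of Lemma 2(ii). This gives $O(\psi)\,\mathrm{opt}$, and (2) proves (a). Part (b) is proved in Appendix B. □

The unrepaired estimator uses $O(c\log c+c/\epsilon)$ rows. Beyond these, the sketch size needed for error $(1+\epsilon)\,\mathrm{opt}$ with probability $0.99$ is therefore

$$\Theta\left(\min\left\{\frac{c\,\kappa^4}{\epsilon},\ \frac{c^{3/2}\kappa^2}{\sqrt\epsilon}\right\}\right),$$

both for clipping and for the best blind repair.

## 4. Corrected Modified Nyström Method

By Theorem 2, a repair whose cost does not depend on $\kappa$ must use more than $\tilde U$. The matrix $S_1C$, which is already factored in (1), is enough.

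### 4.1. Description of the Algorithm

Algorithm 1 clips in a basis that is orthonormal after sketching. It combines the projection step of [9] with the sketch-based preconditioning of Rokhlin and Tygert [12].

> **Algorithm 1** Preconditioned clipping
>
> 1. **Input:** an SPSD matrix $A$, columns $C$ and a sketch size $s$.
> 2. Draw $S_1,S_2$ and compute $\tilde U$ by (1).
> 3. From the thin SVD $S_1C=Y\Sigma V^T$, set $R=\Sigma V^T$.
> 4. **Output:** $U=R^\dagger(R\tilde UR^T)_+(R^\dagger)^T$.

### 4.2. Analysis of Running Time

Admissible probabilities can be computed in $O(nc^2)$ time, or by the faster method of [13]. The remaining costs are as follows.

1. Step 2 reads at most $s^2$ further entries of $A$ and takes $O(sc^2)+T_{Multiply}(O(s^2c))$ time.
2. Steps 3 and 4 reuse an SVD from Step 2 and take $O(c^3)$ time, as ordinary clipping does.

Take $c=O(k/\epsilon)$ and the sketch size of Theorem 3(b). Up to logarithms, the core then needs $k^2/\epsilon^3$ entries, against $k^2/\epsilon^4$ in [7].

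### 4.3. Error Bound

**Theorem 3.** *Let $A\succeq0$ and $0<\epsilon\le1$. The output $U$ of Algorithm 1 is SPSD. For any value of $\kappa(C)$, each of the following holds with probability at least $0.99$.*

*(a) A sketch size $s=O(c\log(2c)+c/\epsilon)$ gives $\|A-CUC^T\|_F\le(1+\epsilon)\,\mathrm{opt}$.*

*(b) Suppose that $\|A-CYC^T\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$ for some $Y$ of rank at most $k$. Then $s=O(c\log(2c)+c/\sqrt\epsilon)$ gives*

$$\|A-CUC^T\|_F\le(1+\epsilon)\|A-A_k\|_F .$$

The proof is in Appendix C. The hypothesis of (b) can always be met with $c=O(k/\epsilon)$ columns, by taking the union of the row and column indices in Theorem A4.

## 5. Study of RBF Kernels

The matrices of Theorem 2(b) are artificial, and their columns are prescribed. We now consider the RBF kernel $A_{ij}=\exp(-(x_i-x_j)^2/2)$ and let the algorithm choose the columns. For $n$ divisible by 4, call a list of column indices *spread* if it meets each of the four consecutive quarters of $\{1,\dots,n\}$.

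**Theorem 4.** *Let $n$ be divisible by 4, and let $c\ge4$, $s\ge1$ and $L>0$. There are points $x_1,\dots,x_n\in\mathbb R$, with repetitions, whose RBF kernel matrix $A$ has the following properties.*

*(a) For every spread list of at most $c$ columns and every admissible $p$,*

$$\mathbb P\Big[\|A-C\tilde U_+C^T\|_F\ge L\|A\|_F\Big]\ge1-\frac{80s}n-4c\,e^{-s/(8c)} .$$

*(b) Let $k\ge2$, and let $Z\in\mathbb R^{n\times k}$ have orthonormal columns with $\|A-ZZ^TA\|_F^2\le2\|A-A_k\|_F^2$. Then $c_1$ independent draws from the leverage distribution of $Z$ are spread with probability at least $1-4e^{-c_1/(3k)}$.*

The proof is in Appendix D. Part (b) describes the first sampling stage of Algorithm 3 in [7], whenever its approximate SVD succeeds. A spread list stays spread when the adaptive columns are added. The uniform sample of [6] is spread with probability at least $1-4(3/4)^c$.

Both papers choose $c$ and $s$ bounded independently of $n$. On these inputs, their output is therefore typically worse than the zero matrix, by any prescribed factor. Enlarging the sketches does not help until $s=\Omega(n)$.

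Theorem 4 concerns exact arithmetic, and its columns are extremely ill-conditioned. It does not conflict with the favorable experiments in [6,7].

## 6. Conclusions

Clipping the core costs a factor $K(\kappa)$ in the worst case. Among repairs that ignore $C$, it is asymptotically optimal in accuracy and optimal up to constants in its added sketch size. The loss is unbounded on RBF kernels, even with carefully sampled columns. Clipping in the basis supplied by the sketch removes the dependence on $\kappa$ at no asymptotic cost.

## Appendix A. Key Theorems Used in the Proofs

**Theorem A1** (Wielandt; [14], Section 7.4). *If $C$ has full column rank and condition number $\kappa$, and $x^Ty=0$, then*

$$|\langle Cx,Cy\rangle|\le\frac{\kappa^2-1}{\kappa^2+1}\|Cx\|_2\|Cy\|_2 .$$

**Theorem A2** (Matrix Chernoff bound [15], applied to Definition 1). *A leverage sketch $S$ satisfies $\mathbb P[\|Q^TS^TSQ-I\|_2>\frac12]\le2c\,e^{-s/(24c)}$.*

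**Theorem A3** ([16], Part V). *A non-trivial real combination of $m$ functions $e^{\lambda x}$ with distinct real $\lambda$ has at most $m-1$ real zeros. Hence the same holds for $m$ Gaussians $e^{-(x-\lambda)^2/2}$.*

**Theorem A4** ([17]). *For any $A$, $k$ and $0<\epsilon\le1$, one can find in polynomial time $O(k/\epsilon)$ columns $C$, $O(k/\epsilon)$ rows $R$ and a matrix $Y$ of rank at most $k$ with $\|A-CYR\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$.*

## Appendix B. Proof of Theorem 2(b)

We construct three choices of $C$ that give almost the same distribution of $\tilde U$, while no single correction suits all three.

**The instances.** Put $r=\lfloor c/2\rfloor$ and $d=r-1\ge c/5$. Use $2^d$ *cube rows*, indexed by $\sigma\in\{\pm1\}^d$, and $c-1$ other rows. On the cube rows, let $q_0(\sigma)=2^{-d/2}$ and $f_i(\sigma)=2^{-d/2}\sigma_i$. These vectors vanish elsewhere. Let $q_1,\dots,q_{c-1}$ be the coordinate vectors of the other rows, and let $Q=[q_0,\dots,q_{c-1}]$.

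For $\mu=\kappa/3$ and $\tau\in\{-1,0,1\}$, set

$$A_0=\sum_{i=1}^d(q_i+f_i)(q_i+f_i)^T,\qquad T_\tau=\begin{pmatrix}I_r&0\\-\mu\tau I_r&\mu I_r\end{pmatrix},$$

$$C_\tau=QT_\tau,\qquad A=A_0+C_\tau VC_\tau^T .$$

For odd $c$, append a diagonal entry 1 to $T_\tau$. Then $\kappa(C_\tau)\le\mu(3+\sqrt5)/2\le\kappa$ and $\mathrm{opt}^2=3d$.

Let $b_0^2=dc/(400s)$ and $\lambda=\frac12\min\{b_0,b_0^2\}$. The symmetric matrix $V$ is random. Its leading $r\times r$ block is $\frac\lambda2I$. Its other entries on or above the diagonal are drawn independently and uniformly from $[-\Lambda,\Lambda]$. We then add to its last $c-r$ diagonal entries a constant so large that $V\succeq\frac\lambda4I$ always.

**A negative eigenvalue.** Each draw lands in the cube with probability $1/c$, and on each other row with probability $1/c$. Let $\mathcal E_0$ be the event that both sketches meet the cube and all other rows. Its probability is at least $1-2ce^{-s/c}\ge0.99$.

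Let $\xi_a$ be the mean of the $m_a$ sign vectors drawn by $S_a$, and let $\bar\xi=(\xi_1+\xi_2)/2$. On $\mathcal E_0$, we have $(S_aQ)^\dagger S_af_i=\xi_{a,i}e_1$. Therefore

$$\tilde U=V+T_\tau^{-1}\operatorname{diag}(X,0)\,T_\tau^{-T},\qquad X=\begin{pmatrix}\xi_1^T\xi_2&\bar\xi^T\\\bar\xi&I_d\end{pmatrix}.\tag{A1}$$

Let $\mathcal E\subseteq\mathcal E_0$ be the event that also

$$m_1\le10s/c,\qquad\|\xi_1\|_2^2\ge d/(10m_1),\qquad\xi_1^T\xi_2\le0 .$$

By Markov's inequality, the first condition fails with probability at most $0.1$. Given the counts, $\mathbb E\|\xi_1\|_2^2=d/m_1$ and $\mathbb E\|\xi_1\|_2^4\le3(d/m_1)^2$. The Paley–Zygmund inequality then gives the second condition with probability at least $0.27$. The third has conditional probability at least $1/2$, by the symmetry of $\xi_2$. Thus $\mathbb P[\mathcal E]\ge0.89\cdot0.27/2>0.12$.

On $\mathcal E$, we have $b=\|\bar\xi\|_2\ge\|\xi_1\|_2/2\ge b_0$, and so

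$$\lambda_{\min}(X)\le\frac{1-\sqrt{1+4b^2}}2\le-\frac{b^2}{1+b}\le-\lambda .$$

**No correction suits all three instances.** The matrix $D=\Phi(\tilde U)-\tilde U$ is a function of $\tilde U$ alone. Denote its $r\times r$ blocks by $D_{ij}$. The leading block of $\tilde U$ is $X+\frac\lambda2I$ and $\Phi(\tilde U)\succeq0$, so $\|D_{11}\|_F\ge\lambda/2$ on $\mathcal E$.

By (A1), the second diagonal block of $Q^T(C_\tau\Phi(\tilde U)C_\tau^T-A)Q$ in instance $\tau$ is

$$Z_\tau(\tilde U)=\mu^2\big(\tau^2D_{11}-\tau(D_{12}+D_{21})+D_{22}\big).$$

We have $Z_1+Z_{-1}-2Z_0=2\mu^2D_{11}$. Hence, under the distribution of instance 0, there is a $\tau$ for which the event $\mathcal E\cap\{\|Z_\tau(\tilde U)\|_F\ge\mu^2\lambda/4\}$ has probability at least $0.04$.

For fixed sketches in $\mathcal E_0$, changing $\tau$ in (A1) only translates the uniformly distributed entries, by an amount bounded independently of $\Lambda$. For large $\Lambda$, the three laws of $\tilde U$ are therefore within total variation $0.005$. The event above thus has probability at least $0.035$ in instance $\tau$ itself, and hence also for some fixed $V$. On this event, the squared error exceeds $\mathrm{opt}^2$ by at least $\mu^4\lambda^2/16=\Omega(\psi^2)\,\mathrm{opt}^2$.

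**Making $C$ a set of columns.** For $0<\zeta\le\lambda/4$, replace $A$ by

$$\begin{pmatrix}\zeta^3I&\zeta^2C_\tau^T\\\zeta^2C_\tau&A\end{pmatrix}.$$

This matrix is SPSD because $A\succeq\zeta C_\tau C_\tau^T$. Its first $c$ columns have condition number at most $\kappa$. As $\zeta\to0$, their leverage scores tend to those of $C_\tau$, with zeros on the new rows, and $\mathrm{opt}^2\to3d$. Both limits are uniform in $\tau$ and $V$.

If $\mathcal E_0$ holds and no new row is drawn, the sketched core is exactly $\zeta^{-4}$ times (A1), since the cube rows still have equal weights. Fix a small $\zeta$, and apply the preceding argument to the repair $U\mapsto\zeta^4\Phi(\zeta^{-4}U)$. The error in the lower right block alone proves the claim. □

## Appendix C. Proof of Theorem 3

Work on the event of Lemma 2. The matrix $C'=CR^{-1}$ has orthonormal sketch $S_1C'$, so $\kappa(C')\le\sqrt3$ and $K(\kappa(C'))\le4/3$. Apply Lemma 1 to $C'$, $R\tilde UR^T$ and $RU^\star R^T$. This gives $\|U-U^\star\|_C\le\frac43\|\tilde U-U^\star\|_C$. Hence, for some $\nu=O(c/s)$,

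$$\|A-CUC^T\|_F^2\le\mathrm{opt}^2+\nu\|B\|_F^2+\nu^2\|E\|_F^2,\tag{A2}$$

which proves (a).

For (b), let $\Delta=\|A-A_k\|_F^2$. Any two orthogonal projections satisfy

$$\|P'AP''\|_F^2=\langle A^{1/2}P'A^{1/2},A^{1/2}P''A^{1/2}\rangle\le\|P'AP'\|_F\|P''AP''\|_F.\tag{A3}$$

Let $P'$ and $P''$ project onto the column and row spaces of $CYC^T$. Then $\|A\|_F^2-\|P'AP''\|_F^2\le(1+\epsilon)\Delta$. By (A3), one of these two projections, which we call $P_1$, satisfies $\|P_1AP_1\|_F^2\ge\|A_k\|_F^2-\epsilon\Delta$.

Consider the Nyström approximation $A'=A^{1/2}\Theta A^{1/2}$, where $\Theta$ projects onto the range of $A^{1/2}P_1$ [18]. It has rank at most $k$, and it satisfies $0\preceq A'\preceq A$ and $A'P_1=AP_1$. Thus

$$\|P_1AP_1\|_F^2+2\|(I-P_1)AP_1\|_F^2\le\|A'\|_F^2\le\|A_k\|_F^2,$$

so $\|(I-P_1)AP_1\|_F^2\le\epsilon\Delta/2$.

Put $P_2=P-P_1$ and $g=\|P_2AP_2\|_F$. Using (A3) for $I-P$ and $P_2$, we get

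$$\mathrm{opt}^2\le(1+\epsilon)\Delta-g^2,\qquad\|B\|_F^2\le\epsilon\Delta/2+g\|E\|_F .$$

Also $\nu g\|E\|_F-g^2\le\nu^2\|E\|_F^2/4$ and $\|E\|_F^2\le2\Delta$. The right side of (A2) is therefore at most $(1+\epsilon+\nu\epsilon/2+5\nu^2/2)\Delta$. When $\nu^2\le\epsilon/5$, this is at most $(1+\epsilon)^2\Delta$. □

## Appendix D. Proof of Theorem 4

Write $n=4N$. Let $u_j=-\cos\frac{(2j-1)\pi}{4N}$, for $1\le j\le2N$, be the Chebyshev nodes in increasing order. The first $2N$ points, called *near*, are $x_j=h(1+u_j)$. The remaining points are *far*. The third quarter lies at $-t$ and the fourth at $-t-\delta$, where $\delta=e^{-t^2/3}$. We first fix a small $h>0$ and then take $t$ large.

**Proof of (b).** Let $J=\operatorname{diag}(\mathbf 1\mathbf 1^T,\mathbf 1\mathbf 1^T)$, with blocks of order $2N$. For small $h$ and large $t$, we have $\|A-J\|_F\le N/20$. Since $J$ has rank 2,

$$\|(I-ZZ^T)J\|_F\le(1+\sqrt2)N/20\le N/8 .$$

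The normalized indicator $v$ of either half therefore satisfies $\|v-ZZ^Tv\|_2\le1/16$. The rows $Z_I$ in either quarter of that half obey

$$\|Z_I\|_F\ge\|Z_IZ^Tv\|_2\ge2^{-1/2}-1/16>3^{-1/2}.$$

So each draw meets a given quarter with probability at least $1/(3k)$, and a union bound finishes the proof.

**Proof of (a).** We may assume $s\ge8c$ and $n\ge80s$, since otherwise the claim is vacuous. Consider a spread list with $r$ distinct near indices, so that $2\le r\le c-2$. Let $A_0$ be the kernel matrix of the near points, and let $C_0$ hold its $r$ selected columns. By Theorem A3, any $r$ distinct rows of $C_0$ are linearly independent.

*Step 1: the choice of $h$.* Up to scaling, the column of $C_0$ with index $l$ has entries $e^{-x_j^2/2}e^{u_jhx_l}$. Divided differences in $hx_l$ show that, as $h\to0$, the range of $C_0$ tends to the polynomials in $u_j$ of degree less than $r$. By the discrete orthogonality of the Chebyshev polynomials $T_m$, this space has leverage scores

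$$\frac1{2N}\Big(1+2\sum_{m=1}^{r-1}T_m(u_j)^2\Big)<\frac rN .$$

There are finitely many lists. We fix $h$ so small that, for each of them, the leverage scores of $C_0$ are at most $r/N$.

*Step 2: the limit $t\to\infty$.* From here on, asymptotic notation refers to this limit. Put $\omega=e^{-t^2/2}$ and $\eta=1-e^{-\delta^2/2}\le\omega$. Then

$$A=\operatorname{diag}(A_0,\mathbf 1\mathbf 1^T)+O(\omega).$$

Let $v_3,v_4$ be the two distinct far columns, and put $q=(v_3-v_4)/\eta$. This vector equals $1$ on the third quarter and $-1$ on the fourth. On near rows, $q_j\sim2t\delta^{-1}e^{-(t+x_j)^2/2}$. Hence, for near indices,

$$q_j\to0,\qquad\omega=o(q_j^2),\qquad q_j=o(q_i)\ \text{ if }i<j.\tag{A4}$$

Let $F$ consist of $q$, $v_3$ and the $r$ selected near columns of $A$, in this order. It has the same range as $C$. It converges to a matrix $F^\infty$ of full column rank, whose first two columns are supported on the far rows. The remaining columns of $F^\infty$ are $C_0$ padded with zeros.

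Suppose that (a) fails for arbitrarily large $t$. Along a subsequence, the offending list is fixed and the probability vectors converge to some $p$ that is admissible for $F^\infty$. All entries of $p$ are positive. Each near row has probability at most $8/n$, and the near rows together have at least $1/4$. Each far quarter has probability at least $1/(2c)$.

There are finitely many outcomes of the draws, and $\|A\|_F\le n$. To reach a contradiction, it suffices to show that $\|C\tilde U_+C^T\|_F\to\infty$ on a set of outcomes whose $p$-probability is at least $1-72s/n-4ce^{-s/(8c)}$.

*Step 3: the set of outcomes.* We impose three conditions.

**(G1)** Each sketch meets both far quarters and at least $r+1$ distinct near rows.

Since $8/n\le1/(8c)$, the near rows contain $r+1$ disjoint sets with probabilities in $[\frac1{8c},\frac1{4c}]$. Thus (G1) fails with probability at most $2(r+3)e^{-s/(8c)}\le4ce^{-s/(8c)}$.

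For a sketch $S_a$ as in (G1), let $i_a$ be the smallest index that it draws, and let $\Lambda_a$ be the limit of the near block of $S_a^TS_a$. Put

$$M_a=\Lambda_a-\Lambda_aC_0(C_0^T\Lambda_aC_0)^{-1}C_0^T\Lambda_a,\qquad z_a=M_ae_{i_a}.$$

The vector $z_a$ is supported on the drawn rows. It is non-zero, because otherwise a non-zero combination of the columns of $C_0$ would vanish on $r$ distinct rows.

**(G2)** $i_1\ne i_2$.

**(G3)** $C_0^T\Lambda_2A_0z_1\ne0$ and $C_0^T\Lambda_1A_0z_2\ne0$.

Condition on $S_1$. The second sketch draws $i_1$ with probability at most $8s/n$, which bounds the failure of (G2).

For (G3), the vector $g=A_0z_1$ has at most $s-1$ zero entries, by Theorem A3. The vector $C_0^T\Lambda_2g$ is the sum of $g_j(C_0)_{j,*}^T/(sp_j)$ over the near draws $j$ of $S_2$. Condition on which draws are near, and on all values except that of the first near draw. No two rows of $C_0$ are parallel, so at most $s$ values of this draw make the sum vanish. Each has conditional probability at most $32/n$. The other half of (G3) is symmetric. Together, (G2) and (G3) remove probability at most $72s/n$.

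*Step 4: a small diagonal entry in a larger column.* Fix an outcome satisfying (G1)–(G3). By symmetry, assume $i=i_1<i_2$. The matrices $W_a=(S_aF)^\dagger S_a$ converge, so $X=\operatorname{sym}(W_1AW_2^T)$ is bounded. Put

$$y_a=W_a^Te_1=S_a^TS_aF\beta_a,\qquad\beta_a=(F^TS_a^TS_aF)^{-1}e_1 .$$

The vector $\beta_a$ converges, and its first entry has a limit $\gamma_a>0$.

We have $F^Ty_a=e_1$. Orthogonality to $v_3$ shows that the far entries of $y_a$ sum to $O(\omega)$. Hence

$$Ay_a=(A_0y_a^{\rm near},0)+O(\omega).$$

Orthogonality to the last $r$ columns gives $C_0^Ty_a^{\rm near}=O(\omega)$. Solving this for the last $r$ entries of $\beta_a$ yields

$$y_a^{\rm near}=\beta_{a,1}M_a(t)\,q^{\rm near}+O(\omega)=q_{i_a}\big(\gamma_az_a+o(1)\big).$$

Here $M_a(t)\to M_a$ is defined with the weights at parameter $t$. The last equality uses (A4) and the fact that the columns of $M_a(t)$ before $i_a$ vanish. Consequently,

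$$X_{11}=y_1^TAy_2=O(q_{i_1}q_{i_2}+\omega)=o(q_i^2).\tag{A5}$$

On the other hand, $2Xe_1=W_2Ay_1+W_1Ay_2$, and the second term is $o(q_i)$. The last $r$ entries of $W_2Ay_1/q_i$ tend to $\gamma_1(C_0^T\Lambda_2C_0)^{-1}C_0^T\Lambda_2A_0z_1$, which is non-zero by (G3). Thus

$$\|Xe_1\|_2=\Omega(q_i).\tag{A6}$$

*Step 5: clipping.* Since $v_4=v_3-\eta q$, we can write $C=FDT$. Here $D=\operatorname{diag}(\eta,1,\dots,1)$, and $T$ has full row rank and does not depend on $t$. Then

$$\tilde U=T^\dagger D^{-1}XD^{-1}(T^\dagger)^T,\qquad F^\dagger C\tilde UT^T=XD^{-1}.$$

By (A5) and (A6),

$$\|\tilde U\|_2=O\big((|X_{11}|+\eta)/\eta^2\big)=o(q_i^2/\eta^2),\qquad\|C\tilde U\|_F=\Omega(q_i/\eta).$$

The inequality $|\tilde U|\succeq\tilde U^2/\|\tilde U\|_2$ now gives

$$\operatorname{tr}(C|\tilde U|C^T)\ge\frac{\|C\tilde U\|_F^2}{\|\tilde U\|_2}\longrightarrow\infty .$$

Finally, $C\tilde UC^T=FXF^T$ is bounded and $2\tilde U_+=\tilde U+|\tilde U|$. Hence $\|C\tilde U_+C^T\|_F\to\infty$. □
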